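# LEARNING THE SECOND BEST WHEN ONLY A FEW TRADERS ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a matching market with $d$ agents, independent types in $[0,h]$ and at most $r$ simultaneous trades. Learning its second-best gains from trade to additive error $\varepsilon$ is known to take $\widetilde\Theta(drh^2/\varepsilon^2)$ samples per marginal in the worst case. We ask how far this improves when only $k$ marginals are unknown and the others are given exactly.

It may not improve at all. For large $r$ and small $\varepsilon/h$, we construct a market with one knapsack constraint in which a single unknown buyer with two possible values forces $\Omega(r^2h^2/\varepsilon^2)$ samples. Up to logarithms, that many samples per marginal suffice in this market when nothing is known.

In general, let $r\ge2$ and $\rho=\min\{k,r\}$. For universal constants $c,C$, the worst-case sample complexity is $\widetilde\Theta((k+r)rh^2/\varepsilon^2)$ when $\varepsilon\le ch\sqrt\rho$. It falls to $\widetilde\Theta(k\rho h^2/\varepsilon^2)$ when $Ch\sqrt\rho\,\ln^{3/2}(2r)\le\varepsilon\le ch\rho$. If every matching of the trading graph is feasible, the smaller rate holds for all $\varepsilon\le ch\rho$.

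## 1 INTRODUCTION

A matching market consists of a bipartite graph of buyers and sellers and a downward-closed family of feasible matchings. Values and costs are private and independent. The *second best* (SB) is the largest expected gain from trade (GFT) of a mechanism that is Bayesian incentive compatible (BIC), interim individually rational (IR) and ex-ante weakly budget balanced (WBB). Anonymous (2026) showed that $\widetilde\Theta(drh^2/\varepsilon^2)$ samples per marginal are necessary and sufficient to come within $\varepsilon$ of it.

In that theorem $d$ counts both the agents and the unknown distributions. The two counts differ when a few newcomers join a platform that knows its established traders well. The upper bound of Anonymous (2026) charges estimation error to agents one at a time, and an agent with a known distribution has no error to charge. One might therefore expect a single newcomer to require about $h^2/\varepsilon^2$ samples, as in bilateral trade, however large the known market is. We ask: *how much does it help to know the rest of the market?*

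| Unknown marginals | Market | Accuracy | Samples per unknown marginal |
|---|---|---|---|
| Both (Shi et al., 2026) | Regular bilateral trade | $\varepsilon\le c\,\mathrm{SB}$ | $\widetilde\Theta(h^2/\varepsilon^2)$ |
| All $d$ (Anonymous, 2026) | Downward-closed | $\varepsilon\le chr$ | $\widetilde\Theta(drh^2/\varepsilon^2)$ |
| $k$ (this work) | Downward-closed | $\varepsilon\le ch\sqrt\rho$ | $\widetilde\Theta((k+r)rh^2/\varepsilon^2)$ |
| $k$ (this work) | Downward-closed | $Ch\sqrt\rho\ln^{3/2}(2r)\le\varepsilon\le ch\rho$ | $\widetilde\Theta(k\rho h^2/\varepsilon^2)$ |
| $k$ (this work) | All matchings feasible | $\varepsilon\le ch\rho$ | $\widetilde\Theta(k\rho h^2/\varepsilon^2)$ |

Table 1: Worst-case sample complexities, with $\rho=\min\{k,r\}$.

### 1.1 Our Contributions

The answer depends on how many agents one newcomer can displace. We measure this by the *swap size* $\kappa$, defined in Section 2.1. It is at most $2$ when all matchings are feasible, and it never exceeds $4r$.

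**Theorem 1.1.** *There are universal constants $c,C>0$ with the following property. Let $k\ge1$, $r\ge2$, $\kappa\ge2$ and $\rho=\min\{k,r\}$. Let $m^*$ be the worst-case number of samples per unknown marginal needed for additive error $\varepsilon>0$, over markets with independent Borel types in $[0,h]$, at most $k$ unknown marginals, matching size at most $r$ and swap size at most $\kappa$.*

1. *If $\varepsilon\le ch\sqrt\rho$, then*
$$m^*=\widetilde\Theta\Big(\big(k\rho+\min\{k\kappa^2,r^2\}\big)\frac{h^2}{\varepsilon^2}\Big).$$
2. *If $Ch\sqrt\rho\,\ln^{3/2}(2r)\le\varepsilon\le ch\rho$, then $m^*=\widetilde\Theta(k\rho h^2/\varepsilon^2)$.*
3. *If $\varepsilon\ge Ch\rho\ln(2r)$, then $m^*=0$.*

The lower bounds lose no logarithms, and they hold even if the learned mechanism need only be BIC and interim IR. The upper bounds hide powers of $\ln(2krh/\varepsilon)$ and do not depend on $d$. They are attained by universally dominant-strategy incentive-compatible (DSIC), ex-post-IR mechanisms. We do not determine $m^*$ in general in the two polylogarithmic windows between the regimes, and we make no claim about running time.

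For $k=1$ and large $r$, the hard market has at most $2r$ agents and requires $\Omega(r^2h^2/\varepsilon^2)$ samples. Thus revealing every marginal but one improves the per-marginal bound of Anonymous (2026) by at most logarithmic factors on this market.

**The lower bound.** Unknown buyers request bulky trades, which share a capacity with many small trades among known agents. Many of the small trades create surplus but lose money. A near-optimal mechanism must serve almost all bulky demand and fill most of the remaining capacity with small trades. Its spending is then very sensitive to the frequency of bulky demand, although each bulky trade is worth only $h$.

**Stabilizing the revenue.** Once the learner can give up about $h\sqrt k$, it can remove this sensitivity. After seeing the newcomers' reports, our mechanism draws a Lagrange multiplier for the known agents from a Gibbs distribution. Integration by parts shows that this holds their expected information rent near a fixed target. Truthfulness is restored by cancelling the few trades whose participants could have changed the draw.

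### 1.2 Related Work

**Gains from trade and matching markets.** The benchmark originates with Myerson & Satterthwaite (1983). Babaioff et al. (2026) approximate first-best GFT in matching markets, using the fact that a winner's partner does not depend on her report. Bei et al. (2026) prove that the second best is at least half of the first best under downward-closed constraints, including knapsacks.

**Learning mechanisms from samples.** Cole & Roughgarden (2014), Guo et al. (2019) and Chen et al. (2023) study revenue maximization. For bilateral trade, Shi et al. (2026) obtain a lower bound from two nearby priors separated by the budget constraint. We use the same kind of two-point argument, and show that a known market can amplify the separation by a factor of order $r$.

The closest work is Anonymous (2026). We adopt its plan of learning a Lagrangian frontier, validating revenues and mixing two mechanisms. Lemmas 3.2, 4.1, 4.2 and 5.2 adapt its arguments and are proved here for completeness. Its star forests give the term $k\rho$. The new results are the term $\min\{k\kappa^2,r^2\}$, its tightness, and its disappearance at coarser accuracy.

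**Stable randomization.** Our stabilized mechanism combines the exponential mechanism (McSherry & Talwar, 2007) with correlated sampling (Kleinberg & Tardos, 2002). Excluding agents who can affect a shared estimate follows the consensus and cross-checking ideas of Goldberg & Hartline (2003) and Ha & Hartline (2012).

## 2 PRELIMINARIES

### 2.1 Model and Benchmark

Rescale so that $h=1$. A buyer's type $y_a$ is her value, and a seller's type is one minus his cost. Let $N$ be the selected matching and let $x_a$ indicate that $a$ is served. Let $\pi_a$ be a buyer's payment, or $x_a$ minus a seller's receipt. Then $a$ has utility $y_ax_a-\pi_a$, and
$$\mathrm{gft}=\sum_a y_ax_a-|N|,\qquad \mathrm{rev}=\sum_a\pi_a-|N|.$$
Their expectations are $\mathrm{GFT}(M)$ and $\mathrm{Rev}(M)$. A mechanism is *admissible* if it is feasible, BIC and interim IR for all types in $[0,1]$. The benchmark SB is the supremum of GFT over admissible mechanisms with $\mathrm{Rev}\ge0$.

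The agents are divided into a known set $K$ and an unknown set $U$, with $|U|\le k$. The learner receives the market, the marginals of $K$, and independent samples from each marginal of $U$. It *succeeds* if its output is admissible and has $\mathrm{Rev}\ge0$ and $\mathrm{GFT}\ge\mathrm{SB}-\varepsilon$. The quantity $m^*$ refers to success probability $2/3$.

A *served set* is the vertex set of a feasible matching. The market has **swap size** at most $\kappa$ if, for all served sets $X,X'$ and every unknown $a\in X\triangle X'$, there is a set $\Sigma$ such that
$$a\in\Sigma\subseteq X\triangle X',\qquad|\Sigma|\le\kappa,\qquad X\triangle\Sigma\text{ and }X'\triangle\Sigma\text{ are served sets}.$$
This relaxes the symmetric exchange property of matroids. Taking $\Sigma=X\triangle X'$ shows that $\kappa=4r$ always works. If all matchings are feasible, then $\kappa=2$ works: take the endpoints of the alternating path that starts at $a$.

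### 2.2 The Frontier and Score Mechanisms

For $\alpha\in[0,1]$, put
$$L_\alpha(M)=(1-\alpha)\mathrm{GFT}(M)+\alpha\,\mathrm{Rev}(M),\qquad\Psi(\alpha)=\sup_{M\text{ admissible}}L_\alpha(M).$$
The difference $\mathrm{GFT}-\mathrm{Rev}$ is the total utility, which is nonnegative. Hence $\Psi$ is nonincreasing, and
$$\Psi(\alpha)\ge\max\{(1-\alpha)\mathrm{SB},\ \Psi(1)\}.\tag{2.1}$$

We may assume $\varepsilon\le r$, since otherwise no trade is a successful output. Set
$$J=\lceil(800r/\varepsilon)^2\rceil,\qquad\ell=1+\ln J,\qquad\xi=\frac{\varepsilon}{100\ell}.$$
Since $\ell\le\sqrt J$, we have $r/J\le\xi/8$. Let $Y_a$ be $y_a$ rounded down to $\mathcal T=\{0,1/J,\dots,1\}$. Denote its law by $F_a$ and its tail by $T_a(t)=\Pr[Y_a\ge t]$. For a law $F$ on $\mathcal T$, define
$$H_{F,\alpha}(t)=\mathbb E_F\big[((1-\alpha)Y+\alpha t)\mathbf 1\{Y\ge t\}\big].$$
A *jump* of a function $s$ on $\mathcal T$ is a point with $s(t)>s(t-1/J)$, where $s(-1/J)=0$. The next lemma is the ironing of Myerson (1981).

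**Lemma 2.1.** *There is a nondecreasing $s=s_{F,\alpha}:\mathcal T\to[0,1]$ with $\mathbb E_F[s(Y)\mathbf 1\{Y\ge t\}]\ge H_{F,\alpha}(t)$ for all $t\in\mathcal T$. At each jump, equality holds and $s(t)\le t$.*

*Proof.* Let $t_1<t_2<\cdots$ be the support, and write $T$ for the tail and $H=H_{F,\alpha}$. Join the points $(T(t_i),H(t_i))$ and $(0,0)$ by segments. The segment belonging to the atom $t_i$ has slope
$$t_i-\alpha(t_{i+1}-t_i)\,T(t_{i+1})/F(\{t_i\})\le t_i,$$
with no second term at the top atom. Let $\bar s_i$ be the corresponding slope of the least concave majorant.

These slopes are nondecreasing in $i$ and at most $1$. Their probability-weighted tail sums dominate $H(t_i)$, with equality if $i=1$ or $\bar s_i>\bar s_{i-1}$. At such an index, $\bar s_i$ is at most the original slope. Put $s=\max\{\bar s_i,0\}$ from $t_i$ up to the next support point, and $s=0$ below $t_1$. For $t$ off the support, moving $t$ up to the next support point preserves the tail sum and does not decrease $H$. Above the support both vanish. ∎

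Given nondecreasing scores $s_a:\mathcal T\to[0,1]$, the *score mechanism* chooses the served set $X$ that maximizes $\sum_{a\in X}(s_a(Y_a)-\frac12)$. We number the agents and break ties in favor of the smallest $\sum_{a\in X}2^a$. A fixed feasible matching on $X$ is then executed. Every selected edge $(a,b)$ has positive weight $s_a(Y_a)+s_b(Y_b)-1$, since otherwise deleting it would be preferred.

**Lemma 2.2.** *Fix all reports except that of $a$. Either $a$ is never served, or she is served exactly when $Y_a\ge t_a$, for a jump $t_a$ of $s_a$. All her winning reports give the same matching. If $a\in U$, changing her report changes the served set in at most $\kappa$ agents.*

*Proof.* Suppose some served set contains $a$. Let $X$ be the best one containing $a$, and $X'$ the best one omitting her. Neither depends on her report, and $X$ is chosen exactly when her score is large enough. A zero score never wins. This proves the first two claims.

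For $a\in U$, take $\Sigma$ from the definition of swap size. The indicator vectors of $X'\triangle\Sigma$ and $X\triangle\Sigma$ have the same sum as those of $X$ and $X'$. If $X'\triangle\Sigma\ne X$, then $X'\triangle\Sigma$ is strictly worse than $X$. Weight and tie-breaking are additive, so $X\triangle\Sigma$ would be strictly better than $X'$, a contradiction. Thus $\Sigma=X\triangle X'$. ∎

With payments $\pi_a=t_ax_a$, a score mechanism is DSIC and ex-post IR.

## 3 LEARNING A FRONTIER WITH PREDICTABLE REVENUE

Take $m$ training samples and $m$ validation samples of each unknown agent. For a failure probability $\gamma$, let
$$\Gamma=\ln\frac{8kJ}{\gamma},\qquad e(p)=2\Big(\sqrt{\frac{p\Gamma}{m}}+\frac\Gamma m\Big),\qquad\eta=4\Big(\sqrt{\frac{2k\rho\Gamma}{m}}+\frac{k\Gamma}m\Big).$$
Let $\widehat F_a$ be the empirical law of the rounded training samples. By Bernstein's inequality, with probability at least $1-\gamma/4$, its tail is within $e(T_a(t))$ of $T_a(t)$ for all $a\in U$ and $t\in\mathcal T$. The statistical estimates below assume this *training event*. At most $2\rho$ unknown agents are served at once, so Cauchy–Schwarz gives, for every feasible mechanism,
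$$2\sum_{a\in U}e(\mathbb E x_a)\le\eta.\tag{3.1}$$

Fix $\alpha\in(0,1]$. For $\beta\in[0,1]$, let $M_{\alpha,\beta}$ be the score mechanism with $s_a=s_{\widehat F_a,\alpha}$ for $a\in U$ and $s_a=s_{F_a,\beta}$ for $a\in K$. Write $z=(Y_a)_{a\in U}$. For this mechanism define
$$g(\beta,z)=\mathbb E\Big[\sum_as_a(Y_a)x_a-|N|\ \Big|\ z\Big],\qquad Q(\beta,z)=\mathbb E\Big[\sum_{a\in K}(Y_a-t_a)x_a\ \Big|\ z\Big].$$
Thus $g$ is the expected maximum weight and $Q$ is the rent of the known agents. The learner knows both functions. In each coordinate of $z$, the function $g$ is nondecreasing and varies by at most $1$. Put $\bar g(\beta)=\mathbb E\,g(\beta,z)$.

For any mechanism with grid thresholds, we also use the proxy objective
$$\Pi=\sum_{a\in K}((1-\alpha)Y_a+\alpha t_a)x_a+\sum_{a\in U}s_a(Y_a)x_a-|N|.$$

**Lemma 3.1.** *For all $\beta,\beta'\in[0,1]$,*
$$g(\beta',z)\ge g(\beta,z)-(\beta'-\beta)Q(\beta,z).\tag{3.2}$$
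*Hence $g(\cdot,z)$ is convex, nonincreasing and $2r$-Lipschitz, with derivative $-Q$ almost everywhere. Under $M_{\alpha,\beta}$,*
$$\mathbb E[\Pi\mid z]=\Lambda(\beta,z):=g(\beta,z)+(\beta-\alpha)Q(\beta,z)\le g(\alpha,z),\tag{3.3}$$
$$\mathbb E[\mathrm{rev}\mid z]=\Lambda(\beta,z)-(1-\alpha)Q(\beta,z)+V(\beta,z),\qquad|V|\le\min\{k,2r\}.\tag{3.4}$$

*Proof.* Condition on all reports except that of a known agent $a$. By Lemmas 2.1 and 2.2, under $M_{\alpha,\beta}$,
$$\mathbb E[s_{F_a,\beta'}(Y_a)x_a\mid z]\ge\mathbb E[(Y_a-\beta'(Y_a-t_a))x_a\mid z],\tag{3.5}$$
with equality when $\beta'=\beta$. Evaluating the weights for $\beta'$ on the sets chosen at $\beta$ gives (3.2). The equality case and (3.2) give (3.3). Finally, (3.4) holds with $V=\mathbb E[\sum_{a\in U}(t_a-s_a(Y_a))x_a\mid z]$. ∎

**Lemma 3.2.** *(a) We have $\Psi(\alpha)\le\bar g(\alpha)+2r/J+\eta$. If $U=\emptyset$, the term $\eta$ can be omitted.*

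*(b) Let $M$ be a report-independent mixture of deterministic grid-threshold mechanisms in which every threshold of an unknown agent $a$ is a jump of $s_a$. Then $L_\alpha(M)\ge\mathbb E\Pi-\eta$.*

*In particular, $L_\alpha(M_{\alpha,\alpha})\ge\Psi(\alpha)-2r/J-2\eta$.*

*Proof.* Let $\psi:\mathcal T\to[0,1]$ be nondecreasing. Then $\psi(Y)\mathbf 1\{Y\ge t\}$ is a combination of tail indicators at points $u\ge t$, with nonnegative coefficients of sum at most $1$. Its true and empirical means therefore differ by at most $e(T_a(t))$. Applying this to both sides of Lemma 2.1 gives, for $a\in U$,
$$H_{F_a,\alpha}(t)-\mathbb E[s_a(Y_a)\mathbf 1\{Y_a\ge t\}]\le2e(T_a(t)).\tag{3.6}$$
At a jump, the left side is also at least $-2e(T_a(t))$.

For (b), apply the latter bound conditionally on the seed and the other reports. Then use the concavity of $e$ and (3.1). Undoing the rounding only increases GFT.

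For (a), let $M$ be admissible. The interim allocation $\bar x_a$ is nondecreasing, and interim utility is at least $\int_0^y\bar x_a$. So
$$L_\alpha(M)\le\sum_a\mathbb E\Big[y_a\bar x_a(y_a)-\alpha\int_0^{y_a}\bar x_a\Big]-\mathbb E|N|.$$
Write $\bar x_a$ as an average of indicators of upper intervals $I$, possibly empty. Suppose $\inf I$ rounds down to $t$, and $I$ contains a fraction $\theta$ of the mass of that grid cell. The contribution of $I$ is
$$\mathbb E[((1-\alpha)y_a+\alpha\inf I)\mathbf 1_I]\le\frac{\Pr[I]}J+\theta H_{F_a,\alpha}(t)+(1-\theta)H_{F_a,\alpha}(t+1/J).$$
Use the scores of $M_{\alpha,\alpha}$. By (3.6) and concavity, the right side is at most
$$\mathbb E[s_a(Y_a)\mathbf 1_I]+\Pr[I]/J+2e(\Pr[I]).$$
For known agents Lemma 2.1 gives this without the last term. Average over $I$, sum over $a$, and apply (3.1). ∎

**Validating revenue.** For a mechanism built from the training samples, let $\widehat R(M)$ be the average of $\mathbb E[\mathrm{rev}\mid z]$ over the $m$ validation profiles.

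**Lemma 3.3.** *With probability at least $1-4e^{-\Gamma}$,*
$$\alpha\,|\widehat R(M_{\alpha,\alpha})-\mathrm{Rev}(M_{\alpha,\alpha})|=O\Big(\sqrt{(\rho^2+\min\{k\kappa^2,r^2\})\Gamma/m}\Big).$$

*Proof.* Revenue lies in $[-r,r]$, so Hoeffding's inequality suffices if $r^2\le k\kappa^2$. Otherwise use the equality case of (3.5):
$$\alpha Q(\alpha,z)=\mathbb E\Big[\sum_{a\in K}(Y_a-s_a(Y_a))x_a\ \Big|\ z\Big].$$
Each coefficient lies in $[-1,1]$. By Lemma 2.2, changing one coordinate of $z$ changes this expression by at most $\kappa$. Thus $\alpha(g-(1-\alpha)Q)$ has bounded differences $\kappa+1$. Apply McDiarmid's inequality to its validation average, which depends on at most $km$ independent variables. Apply Hoeffding's inequality to the remaining term $V$ in (3.4). ∎

**The stabilized mechanism.** Suppose $k\le r$. Let $\widehat g(\beta)$ and $q$ be the means of $g(\beta,z)$ and $Q(\alpha,z)$ under $z\sim\bigotimes_{a\in U}\widehat F_a$. Set
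$$\tau=\sqrt k,\qquad u_z(\beta)=g(\beta,z)+\beta q,\qquad\varphi_z(\beta)=e^{-u_z(\beta)/\tau}\in(0,1].$$
The mechanism $M^{\mathrm{st}}_\alpha$ works as follows.

1. Before the reports, draw independent uniform points $(\beta_i,\theta_i)\in[0,1]^2$ for $i\ge1$. For each $z$, let $\beta(z)$ be the first $\beta_i$ with $\theta_i\le\varphi_z(\beta_i)$.
2. Call an edge *stable at $z$* if $\beta(z')=\beta(z)$ for every $z'\in\mathcal T^U$ that agrees with $z$ outside the endpoints of the edge.
3. Run $M_{\alpha,\beta(z)}$. Cancel each selected edge that is not stable, together with its payments.

**Lemma 3.4.** *For all training samples, $M^{\mathrm{st}}_\alpha$ is feasible, universally DSIC and ex-post IR. On the training event,*
$$L_\alpha(M_\alpha^{\mathrm{st}})\ge\Psi(\alpha)-2r/J-4\eta-O\big(\sqrt{k\ln(2r)}\big).$$
*With probability at least $1-2e^{-\Gamma}$, we also have $\alpha|\widehat R(M^{\mathrm{st}}_\alpha)-\mathrm{Rev}(M^{\mathrm{st}}_\alpha)|=O(k\sqrt{\Gamma/m})$.*

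*Proof. Incentives.* Feasibility follows from downward closure. Fix the seed and all reports except that of $a$. Suppose some report gets $a$ served through a stable edge, with multiplier $\beta$. Then all her reports give the same $\beta$, and that edge remains stable. By Lemma 2.2, every winning report in $M_{\alpha,\beta}$ selects that edge. So her winning reports and payment are exactly those of $M_{\alpha,\beta}$. This proves the incentive claims and shows that Lemma 3.2(b) applies.

*Cancellations.* If $z'$ differs from $z$ in at most two coordinates, then $e^{-2/\tau}\varphi_z\le\varphi_{z'}\le e^{2/\tau}\varphi_z$. Consider the first sampled point below $e^{2/\tau}\varphi_z$. With probability at least $e^{-4/\tau}$ it also lies below $e^{-2/\tau}\varphi_z$, and then every edge is stable. Only edges with an unknown endpoint can be cancelled. Hence at most $k$ edges are cancelled, and at most $4k/\tau$ in expectation. Each cancellation changes $\Pi$ and $\mathrm{rev}$ by at most $1$.

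*The rent.* Let $\Delta(z)=\sup_\beta|g(\beta,z)-\widehat g(\beta)|$, so $\Delta(z)\le k$. Averaging (3.2) shows that $\alpha$ minimizes $\widehat g(\beta)+\beta q$. Therefore
$$u_z(\beta)-\alpha q\ge g(\alpha,z)-2\Delta(z)\quad\text{for all }\beta.\tag{3.7}$$
Given $z$, the multiplier has density $f\propto\varphi_z$ and is independent of the known agents' types. We have $u_z'=q-Q$ and $\tau f'=-u_z'f$ almost everywhere. Put $b=\alpha f(0)+(1-\alpha)f(1)$. Integration by parts gives
$$\mathbb E_fQ-q=\tau(f(1)-f(0)),\qquad\mathbb E_f[(\beta-\alpha)u_z']=\tau-\tau b.$$
Since $\Lambda=u_z-\alpha q-(\beta-\alpha)u_z'$, inequalities (3.3) and (3.7) yield
$$g(\alpha,z)\ \ge\ \mathbb E_f\Lambda\ \ge\ g(\alpha,z)-2\Delta(z)-\tau+\tau b.\tag{3.8}$$
In particular,
$$\alpha(1-\alpha)|\mathbb E_fQ-q|\le\tau b\le2\Delta(z)+\tau\le3k.$$
Combine this with (3.4), (3.8) and the bound of $k$ cancellations. For every $z$, the quantity $\alpha\,\mathbb E[\mathrm{rev}\mid z]$ is within $9k$ of the constant $\alpha(\widehat g(\alpha)-(1-\alpha)q)$. Hoeffding's inequality now gives the validation bound.

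*The objective.* Lemma 3.2(b) and (3.8) give
$$L_\alpha(M^{\mathrm{st}}_\alpha)\ge\bar g(\alpha)-2\mathbb E\Delta-\tau-4k/\tau-\eta.$$
Replacing one marginal at a time shows that $|\bar g-\widehat g|\le k\,e(1)\le\eta$. For fixed $\beta$, bounded differences make $g(\beta,z)-\bar g(\beta)$ sub-Gaussian with variance proxy $k/4$. Take the maximum over $\beta\in\{0,1/r,\dots,1\}$ and use the Lipschitz bound to get
$$\mathbb E\Delta\le\eta+2+\sqrt{(k/2)\ln(2r+2)}.$$
Lemma 3.2(a) completes the proof. ∎

## 4 FROM THE FRONTIER TO A BALANCED BUDGET

We first check that enough revenue is available.

**Lemma 4.1.** $\Psi(1)\ge\mathrm{SB}/(8\ell)-r/J$.

*Proof.* Treat all agents as known, and consider $M_{\alpha,\alpha}$ with $\alpha=1-1/(4\ell)$. By (3.4), its weight and rent satisfy $g=\mathrm{Rev}+(1-\alpha)Q$.

Fix the other reports of an agent $a$ who can win. Let $t$ be her threshold and $b$ her partner's score minus $1$. Then $b>-s_a(t)\ge-t$. The expected weight of her edge is $\mu=\mathbb E[(s_a(Y_a)+b)\mathbf 1\{Y_a\ge t\}]$. For grid points $u>t$,
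$$\mu\ge\mathbb E[(s_a(Y_a)+b)\mathbf 1\{Y_a\ge u\}]\ge H_{F_a,\alpha}(u)+bT_a(u)\ge(u-t)T_a(u).$$
Her rent is thus $J^{-1}\sum_{u>t}T_a(u)\le\ell\mu$. Summing over agents counts each edge twice, so $Q\le2\ell g$. It follows that $g\le2\,\mathrm{Rev}\le2\Psi(1)$. By (2.1) and Lemma 3.2(a), $\mathrm{SB}\le4\ell(g+2r/J)$. ∎

**Algorithm 1** (learner with partly known marginals)

1. For $j=1,\dots,J$, set $\alpha_j=j/J$. If $k\le r$ and $\varepsilon\ge C\sqrt k\ln^{3/2}(2r)$, let $M_j=M^{\mathrm{st}}_{\alpha_j}$. Otherwise let $M_j=M_{\alpha_j,\alpha_j}$.
2. Set $R_j=\widehat R(M_j)-\xi/(2\alpha_j)$.
3. Find the first $j$ with $R_j\ge0$. If there is none, return no trade. If $j=1$, return $M_1$.
4. Otherwise return the report-independent mixture of $M_{j-1}$ and $M_j$ whose weights average $R_{j-1}$ and $R_j$ to zero.

**Lemma 4.2.** *Steps 3 and 4 succeed whenever, for all $j$,*
$$L_{\alpha_j}(M_j)\ge\Psi(\alpha_j)-\xi,\qquad R_j\le\mathrm{Rev}(M_j)\le R_j+\xi/\alpha_j.\tag{4.1}$$

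*Proof.* The output has $\mathrm{GFT}\ge\mathrm{Rev}\ge0$, so we may assume $\mathrm{SB}>\varepsilon$. Then Lemma 4.1 gives $R_J\ge\Psi(1)-2\xi>0$, so some $j$ is found. If $j=1$, the GFT is at least $(1-1/J)\mathrm{SB}-\xi\ge\mathrm{SB}-\varepsilon$.

Otherwise put $\alpha=\alpha_j$. Total utility is at most $2r$, so the mixture has $L_\alpha\ge\Psi(\alpha)-\xi-2r/J$. Its revenue is at most $\xi/\alpha_{j-1}\le2\xi/\alpha$. Hence
$$(1-\alpha)\mathrm{GFT}\ge\Psi(\alpha)-4\xi.$$
The mixture is admissible and WBB, so $\mathrm{GFT}\le\mathrm{SB}$. By (2.1) and Lemma 4.1, $(1-\alpha)\mathrm{SB}\ge\mathrm{SB}/(8\ell)-5\xi$, which gives $1-\alpha\ge3/(40\ell)$. Using (2.1) again, $\mathrm{GFT}\ge\mathrm{SB}-4\xi/(1-\alpha)\ge\mathrm{SB}-\varepsilon$. ∎

**Theorem 4.3 (Upper bound).** *For $0<\varepsilon\le\rho$, Algorithm 1 always outputs a universally DSIC, ex-post-IR mechanism. It succeeds with probability at least $1-\gamma$ using*
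$$O\big((k\rho+\min\{k\kappa^2,r^2\})\,\ell^2\Gamma/\varepsilon^2\big)$$
*samples per unknown marginal. If also $\varepsilon\ge C\sqrt\rho\ln^{3/2}(2r)$, then $O(k\rho\,\ell^2\Gamma/\varepsilon^2)$ samples suffice. For $\varepsilon\ge C\rho\ln(2r)$, there is a successful learner that uses no samples.*

*Proof.* The stated sample sizes make $\eta\le\xi/16$. They also make the relevant validation error in Lemma 3.3 or 3.4 at most $\xi/2$. For the second bound with $k>r$, we use $r^2\le k\rho$.

When $\varepsilon\ge1$ we have $\ell=O(\ln(2r))$. So, for large $C$, the term $O(\sqrt{k\ln(2r)})$ is at most $\xi/2$ whenever the stabilized mechanism is used. Thus (4.1) fails with probability at most $\gamma/4+4Je^{-\Gamma}\le\gamma$.

For the last claim, give all unknown agents score zero in $M_{\alpha_j,\alpha_j}$. The revenue is then known exactly, and we take it as $R_j$. In the proof of Lemma 3.2(a), bound each unknown agent's contribution by $\mathbb Ex_a$. This gives $L_{\alpha_j}(M_j)\ge\Psi(\alpha_j)-2r/J-2\rho$. Hence (4.1) holds once $\xi\ge3\rho$. ∎

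## 5 THE LOWER BOUND

For a type with finite support $t_1<t_2<\cdots$, define the virtual value
$$\phi(t_i)=t_i-(t_{i+1}-t_i)\Pr[y>t_i]/\Pr[y=t_i],$$
with $\phi(t)=t$ at the top point. Let $\mathrm{vs}=\sum_a\phi_a(y_a)x_a-|N|$ and $\mathrm{VS}=\mathbb E\,\mathrm{vs}$. We use the discrete form of Myerson's lemma (see Bei et al., 2026, Lemma 3.2). Every admissible mechanism has $\mathrm{Rev}\le\mathrm{VS}$. A feasible rule that is monotone on the supports, with threshold payments in the supports, gives an admissible mechanism with $\mathrm{Rev}=\mathrm{VS}$.

Both constructions use *small pairs*. A small pair is an isolated edge between two known agents whose types are uniform on $\{1/8,1\}$. The low type has virtual value $-3/4$, so a trade contributes as follows.

| State | Probability | gft | vs | gft + vs/6 |
|---|---|---|---|---|
| Both high | $1/4$ | $1$ | $1$ | $7/6$ |
| One high | $1/2$ | $1/8$ | $-3/4$ | $0$ |
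| Neither high | $1/4$ | $-3/4$ | $-5/2$ | $-7/6$ |

**Knapsack construction.** Let $L$ be a large universal constant and let $w\ge L^3\sqrt k$ be an integer. Put
$$\sigma=w\sqrt k,\qquad n=\lceil L\sigma\rceil,\qquad C_0=\frac{7n}{12}+\frac{\sigma}{L^2}.$$
Note that $k\le\sigma/L^3$. The market has $n$ small pairs and $k$ disjoint *bulky pairs*. A bulky pair consists of a known seller with cost $0$ and an unknown buyer. Under $D_\delta$, that buyer has value $1$ with probability $\frac12+\delta$ and value $0$ otherwise. The only constraint is
$$\#\{\text{small trades}\}+w\cdot\#\{\text{bulky trades}\}\le C_0+wk/2.\tag{5.1}$$

The matching size is at most $n+k\le2L\sigma$. The swap size is at most $2w+2$. Indeed, a bulky pair in $X\setminus X'$ can be swapped with a bulky pair or with $w$ small pairs of $X'\setminus X$. If neither is available, swap it with all of $X'\setminus X$. This lowers the load of $X$ and turns $X'$ into a subset of $X$.

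**Theorem 5.1 (Knapsack lower bound).** *Let $0<\varepsilon\le\sqrt k/L^3$ and $\delta=40\varepsilon/(wk)$. A learner that succeeds with probability at least $2/3$ under both $D_0$ and $D_\delta$ needs $\Omega(kw^2/\varepsilon^2)$ samples per unknown buyer.*

*Proof.* We show that no mechanism is a successful output for both laws. Expectations are under $D_0$, and implied constants do not depend on $L$.

Let $I$ be the number of bulky buyers with value $1$, and put $Z=I-k/2$. Then $\mathbb EZ^2=k/4$ and $\mathbb EZ^4\le k^2$. Let $N_2$ and $N_+$ count the small pairs with two high types and with at least one high type.

For a given mechanism, let $S$ count the small trades. Let $P_2$ and $P_0$ count those with two high types and with none. Let $B_1$ and $B_0$ count the bulky trades at values $1$ and $0$. A bulky buyer with value $0$ has virtual value $-1$, so
$$\mathrm{gft}=\tfrac18S+\tfrac78(P_2-P_0)+B_1,\qquad\mathrm{vs}=-\tfrac34S+\tfrac74(P_2-P_0)+B_1-B_0.\tag{5.2}$$
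Set $\Phi=\frac76(\frac n4+\frac k2)$ and $\Xi=(N_2-P_2)+(I-B_1)+P_0+B_0/7$. All four terms of $\Xi$ are nonnegative, and
$$\mathrm{GFT}=\Phi-\tfrac76\mathbb E\Xi-\tfrac16\mathrm{VS}.\tag{5.3}$$

*Step 1: $\mathrm{SB}(D_0)\ge\Phi-O(\sqrt k/L^3)$.* Consider the following rule, with each stage run in index order.

- Serve bulky buyers of value $1$, as long as at least $n/2$ capacity remains afterwards.
- Serve small pairs with two high types while capacity permits.
- If a coin tossed in advance shows heads, serve small pairs with one high type while capacity permits.

The rule is monotone. Its first stage has room for at least $k/2+n/(12w)-1\ge k/2+L\sqrt k/13$ bulky trades. The inequality $\mathbb E(X-t)_+\le\mathbb EX^4/t^3$ gives
$$\mathbb E(I-B_1)=O(\sqrt k/L^3),\qquad\mathbb E(N_2-P_2)\le\mathbb E(N_2-\lfloor n/2\rfloor)_+=O(1/n).$$
Thus $\mathbb E\Xi=O(\sqrt k/L^3)$ for either outcome of the coin.

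On tails, $\mathrm{VS}\ge0$. On heads, $S\ge\min\{C_0-wZ,N_+\}-1$. Since $C_0\le3n/4-n/7$ and $n\le\sigma^2$, the same moment inequality gives
$$\mathbb E(C_0-wZ-N_+)_+\le\frac{\mathbb E(wZ+N_+-3n/4)^4}{(n/7)^3}=O\Big(\frac{(\sigma^2+n)^2}{n^3}\Big)=O(\sigma/L^3).$$
So $\mathbb ES\ge C_0-O(\sigma/L^3)$ on heads, and (5.2) yields
$$\mathrm{VS}\le\frac{7n}{16}+\frac k2-\frac34\mathbb ES\le-\frac{3\sigma}{4L^2}+O(\sigma/L^3)<0.$$
Choose the bias of the coin so that $\mathrm{VS}=0$, and apply (5.3).

*Step 2: a successful mechanism nearly fills the knapsack.* Let $M$ be any successful output for $D_0$. It has $\mathrm{VS}\ge\mathrm{Rev}\ge0$. By Step 1 and (5.3), both $\mathbb E\Xi$ and $\mathrm{VS}$ are $O(\sqrt k/L^3)$. The second identity in (5.2) then gives $\mathbb ES\ge7n/12-O(\sqrt k/L^3)$. The unused capacity is
$$W=C_0-wZ-S+w(I-B_1-B_0)\ge0,$$
and therefore $\mathbb EW=O(\sigma/L^2)$.

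*Step 3: its GFT is negatively correlated with bulky demand.* Substituting for $S$ in (5.2), we get
$$\mathrm{gft}=\tfrac18(C_0-wZ)+\tfrac78N_2+\mathcal E,$$
where
$$\mathcal E=\tfrac18\big(w(I-B_1-B_0)-W\big)-\tfrac78(N_2-P_2+P_0)+B_1.$$
Step 2 and $k\le\sigma/L^3$ give $\mathbb E|\mathcal E|=O(\sigma/L^2)$. Since $|\mathrm{gft}|\le2n$, we also have $|\mathcal E|\le3n+w|Z|$. Split at $|Z|=L\sqrt k$ and use the fourth moment on the tail:
$$|\mathbb E[Z\mathcal E]|\le L\sqrt k\,\mathbb E|\mathcal E|+\frac{3n\sqrt k}{L^3}+\frac{wk}{L^2}=O(wk/L).$$
The count $N_2$ is independent of $Z$. For large $L$ it follows that
$$\mathbb E[Z\cdot\mathrm{gft}]=-\frac{wk}{32}+O(wk/L)\le-\frac{wk}{40}.\tag{5.4}$$

*Step 4: its GFT falls under $D_\delta$.* Let $\chi_i=\pm1$ according to whether bulky buyer $i$ has value $1$ or $0$. The likelihood ratio of $D_\delta$ to $D_0$ is
$$\prod_i(1+2\delta\chi_i)=1+4\delta Z+\mathcal R.$$
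Here $\delta\sqrt k\le40/(L^3w)$. By orthogonality,
$$\mathbb E\mathcal R^2=(1+4\delta^2)^k-1-4k\delta^2\le(4k\delta^2)^2.$$
Now (5.4) and $|\mathrm{gft}|\le2n$ give
$$\mathrm{GFT}_{D_\delta}(M)-\mathrm{GFT}_{D_0}(M)\le-\frac{\delta wk}{10}+8nk\delta^2\le-\frac{\delta wk}{20}=-2\varepsilon.$$
The second inequality uses $8n\delta/w\le16L\delta\sqrt k\le1/20$.

*Step 5: the benchmark does not fall.* Take any admissible WBB mechanism for $D_0$. Under $D_\delta$, independently forward each bulky buyer's report to it with probability $1/(1+2\delta)$, and forward $0$ otherwise. The forwarded profile has law $D_0$, so BIC and revenue are preserved. Interim IR is preserved because the outcome of reporting $0$ is at least as good for any type as for type $0$. True values are at least the forwarded ones. Hence $\mathrm{SB}(D_\delta)\ge\mathrm{SB}(D_0)$.

Since $\mathrm{GFT}_{D_0}(M)\le\mathrm{SB}(D_0)$, Steps 4 and 5 show that $\mathrm{GFT}_{D_\delta}(M)\le\mathrm{SB}(D_\delta)-2\varepsilon$. The two sets of successful outputs are therefore disjoint. The sample laws must then have total variation distance at least $1/3$. With $m$ samples per buyer, their KL divergence is at most $4mk\delta^2$. Pinsker's inequality gives $m\ge1/(18k\delta^2)=\Omega(kw^2/\varepsilon^2)$. ∎

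**Star construction.** The remaining term comes from the rare-buyer stars of Anonymous (2026). We add small pairs to fix the multiplier.

**Lemma 5.2.** *For $r\ge2$ and $0<\varepsilon\le\rho/4800$, learning requires $\Omega(k\rho/\varepsilon^2)$ samples per unknown marginal, even when all matchings are feasible.*

*Proof.* Put $\nu=\min\{k,\lfloor r/2\rfloor\}\ge\rho/3$, $k'=\lfloor k/\nu\rfloor$, $p=1/(10k')$ and $\delta=400\varepsilon/\nu\le1/4$. Take $\nu$ small pairs and $\nu$ stars. Each star has a known zero-cost seller and $k'$ unknown buyers. For a hidden sign $\zeta_i$, buyer $i$ has values $0,\frac18,1$ with probabilities $1-p$, $p(\frac12-\zeta_i\delta)$, $p(\frac12+\zeta_i\delta)$.

Her trade contributes to $\mathrm{gft}+\mathrm{vs}/6$ a negative amount at value $0$, the amount $7/6$ at value $1$, and
$$\omega_i=-\frac{7\zeta_i\delta}{12(1-2\zeta_i\delta)}$$
at value $1/8$. Maximizing pointwise, with ties broken by index, is monotone and earns revenue in $[0,1/10]$ per star. A small pair earns $1/4$ if it trades only when both types are high, and $-1/8$ if it also trades when one is high. Mixing these options makes total revenue zero. Hence $\mathrm{SB}\ge\mathbb E\max(\mathrm{gft}+\mathrm{vs}/6)$.

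Let $E_i$ be the event that $i$ has value $1/8$ and all other buyers of her star have value $0$. These events are disjoint within a star, and
$$\Pr[E_i]\,|\omega_i|=(1-p)^{k'-1}\cdot\tfrac7{24}p\delta\ge p\delta/4.$$
On $E_i$, the maximizer serves $i$ exactly when $\zeta_i=-1$. Let $\mathrm{err}_i$ be the conditional probability that the output decides otherwise, and let $\overline{\mathrm{err}}$ be the average over $i$. A successful output has $\mathrm{VS}\ge0$, so
$$\varepsilon\ge\frac{p\delta}4\sum_i\mathrm{err}_i=10\varepsilon\,\overline{\mathrm{err}}.$$
Thus $\mathbb E\,\overline{\mathrm{err}}\le\frac13+\frac1{10}$ for every $\zeta$.

For a fixed output, the probability of serving $i$ given $E_i$ does not depend on $\zeta_i$. Flipping $\zeta_i$ changes the sample law by KL divergence at most $16mp\delta^2$. Averaging over uniform signs and using Pinsker's inequality gives $\mathbb E\,\overline{\mathrm{err}}\ge\frac12(1-\sqrt{8mp\delta^2})$. Hence $m=\Omega(1/(p\delta^2))=\Omega(k\rho/\varepsilon^2)$. ∎

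**Proof of Theorem 1.1.** Theorem 4.3 gives all the upper bounds, and Lemma 5.2 gives the lower bound in part 2. For part 1, set
$$w=\Big\lfloor\min\Big\{\frac\kappa4,\ \frac r{2L\sqrt k}\Big\}\Big\rfloor.$$
If $w\ge L^3\sqrt k$, then $\rho=k$, and the knapsack market has matching size at most $r$ and swap size at most $\kappa$. Theorem 5.1 gives $\Omega(\min\{k\kappa^2,r^2\}/\varepsilon^2)$, and Lemma 5.2 gives the other term. If $w<L^3\sqrt k$, then $\min\{k\kappa^2,r^2\}=O(\min\{k^2,r^2\})=O(k\rho)$, so Lemma 5.2 alone suffices. Rescaling restores $h$. ∎

Taking $\kappa=4r$ gives the rates in Table 1 for general downward-closed markets. The last row follows from Theorem 4.3 with $\kappa=2$ and Lemma 5.2.
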